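# Fast k-Support-Norm Regularized Minimization via Frank-Wolfe Method When k Exceeds the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully corrective Frank-Wolfe method for the k-support-norm needs few iterations in experiments where $k$ exceeds the sample size $n$. Existing guarantees do not improve with $k$, and for worst-case data they cannot. In this paper, we determine what a large $k$ gains on random data. For a Gaussian design with $p$ features, and simultaneously for all smooth convex losses, the method converges linearly at a dimension-free rate down to a relative error of $\tilde O(n^2/k^2)$. Below that level it improves on the classical $O(1/t)$ bound by the same factor. A similar result holds for arbitrary data under a Gaussian perturbation. We prove that this level is optimal up to logarithms for every method that adds one sparse atom per iteration. We also show that, for least squares, the relative gap between the k-support-norm model and best subset selection has exact order $n^2/(k^2\log(p/k))$.

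## 1 Introduction

The k-support-norm $\|\cdot\|_k^{sp}$ of [Argyriou *et al.*, 2012] is the norm whose unit ball is the convex hull of the $k$-sparse Euclidean unit vectors. Given a design $X\in\mathbb R^{n\times p}$, a convex loss $\ell$ with $L$-Lipschitz gradient and $\lambda>0$, we consider

$$\min_w F(w):=\ell(Xw)+\lambda(\|w\|_k^{sp})^2. \tag{1}$$

On $k$-sparse vectors the norm equals the Euclidean norm $\|\cdot\|$. Hence (1) is a convex relaxation of best subset selection with a ridge penalty. We call $\min_{\|w\|_0\le k}F(w)-\min_wF(w)$ the *relaxation gap*.

**Motivation** The k-FCFW algorithm of [Liu *et al.*, 2016] solves (1) by collecting one $k$-sparse atom per iteration and re-optimizing the weights of all atoms. Its authors run it with 500 samples, $10^6$ features and $k$ between 2000 and 10000, and report far fewer iterations than proximal methods need. In a second experiment its advantage grows with $k$. Choosing $k>n$ is unusual in sparse learning, and it rules out restricted strong convexity of $\ell(Xw)$. This suggests a question that appears not to have been studied: *does Frank-Wolfe become fast when $k$ exceeds $n$, and down to what accuracy?*

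**Challenge and Contribution** For worst-case designs the answer is no (Remark 2). Even for random designs the dual problem is a maximum of $\binom pk$ quadratics, so it is not smooth. We show that its kinks are uniformly small. Let

$$\Lambda=\log(p/k),\qquad \eta_*=\frac{n^2}{k^2\Lambda}.$$

For Gaussian designs with $k$ at least a logarithmic factor above $n$, we prove the following.

- The relative error after $t$ iterations is at most $\max\{e^{-t/(16\kappa)},\,128\kappa\eta/t\}$. Here $\eta$ is $\eta_*$ times a squared logarithm, and $\kappa$ is the constant in the classical bound $O(\kappa/t)$. A version holds for perturbations of arbitrary data (Theorems 1 and 2).
- For suitable responses, every combination of $T$ atoms has relative error $\Omega(\eta_*/(T\log p)^2)$ in the objective that k-FCFW minimizes. So the linear phase cannot be extended by more than logarithmic factors (Theorem 3).
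- For least squares with any fixed response and $\lambda=k\Lambda$, the relative relaxation gap is $\Theta(\eta_*)$, with no logarithmic loss (Theorem 4).

## 2 Related Work

### 2.1 k-Support-Norm Regularized Learning

The proper faces of the k-support-norm ball are hypersimplices [Chancelier *et al.*, 2025], and we use one in Theorem 3. Model (1) coincides with the Boolean relaxation of [Pilanci *et al.*, 2015]. That paper proves exactness with many samples, and bounds the error of randomized rounding in terms of the number of fractional variables. In [Askari *et al.*, 2021], the Shapley-Folkman theorem bounds the relaxation gap by the gain from allowing $\mathrm{rank}(X)+2$ more nonzeros. Further approximation algorithms appear in [Yi and Li, 2026].

These rounding results are upper bounds, and they start from a solution of the relaxation. We give the exact order of the gap, and reach it up to logarithms in a logarithmic number of passes over the data. Gaps of random integer linear programs are studied in [Dyer and Frieze, 1989; Borst *et al.*, 2023].

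### 2.2 Frank-Wolfe Method

The general rate is $O(1/t)$ [Jaggi, 2013; Bach, 2015]. Linear rates are known for polytopes [Lacoste-Julien and Jaggi, 2015], strongly convex regularizers [Ghadimi, 2019] and nonsingular control problems [Dunn, 1979]. The linear rate of [Liu *et al.*, 2016] assumes restricted strong convexity and a singular value bound on the generated atoms. That of [Bredies *et al.*, 2024] is asymptotic and assumes nondegeneracy. Bundle methods converge linearly on piecewise smooth problems [Zhang and Sra, 2025; Lin and Zhang, 2026], with worst-case constants governed by the number of pieces, here up to $\binom pk$. None of these bounds improves as $k/n$ grows.

We borrow smoothness with an additive error from [Devolder *et al.*, 2014], and the perturbation model from [Spielman and Teng, 2004]. Noise is known to smooth a convex function in expectation [Duchi *et al.*, 2012], and to speed up subgradient methods in robust regression [Shen *et al.*, 2023]. In our setting a single draw of the design must smooth the dual function everywhere. Our estimate (10) is in the spirit of anti-concentration bounds for Gaussian maxima [Chernozhukov *et al.*, 2015].

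## 3 The k-FCFW Method on Random Designs

We recall the algorithm in §3.1 and analyze it in §3.2. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $x_i$ is the $i$-th column of $X$.

### 3.1 Algorithm Description

Call $(w,\theta)$ *feasible* if $\theta\ge(\|w\|_k^{sp})^2$. Problem (1) amounts to minimizing

$$G(w,\theta)=\ell(Xw)+\lambda\theta$$

over feasible pairs. For $y\in\mathbb R^n$, let $u(y)$ keep the $k$ entries of $X^\top y$ of largest magnitude and set the others to zero. Ties are broken arbitrarily.

> **Algorithm 1** (k-FCFW, [Liu *et al.*, 2016]). Start from $(w^{(0)},\theta^{(0)})=(0,0)$. For $t=1,2,\dots$:
>
> (S1) Compute $y=-\nabla\ell(Xw^{(t-1)})/(2\lambda)$.
>
> (S2) Set $u^{(t)}=u(y)$.
>
> (S3) Let $(w^{(t)},\theta^{(t)})$ minimize $G$ over the convex hull of $(0,0)$ and $(u^{(j)},\|u^{(j)}\|^2)$, $j\le t$.

Let $\bar w$ minimize $F$, and put $\epsilon_t=G(w^{(t)},\theta^{(t)})-F(\bar w)$. Then $F(w^{(t)})-F(\bar w)\le\epsilon_t$ and $\epsilon_0=F(0)-F(\bar w)$.

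### 3.2 Convergence Analysis

The dual norm of $\|\cdot\|_k^{sp}$ is the Euclidean norm of the $k$ largest entries. Accordingly, define

$$H(y)=\max_{|S|=k}\|X_S^\top y\|^2,\qquad \Delta_y(v)=H(y+v)+H(y-v)-2H(y).$$

For every feasible pair, norm duality gives

$$e_{w,\theta}(y):=H(y)-2\langle y,Xw\rangle+\theta\ \ge\ \big(\sqrt{H(y)}-\sqrt\theta\big)^2\ \ge\ 0. \tag{2}$$

For $k$-sparse $u$ we write $e_u=e_{u,\|u\|^2}$. Note that $e_{u(y)}(y)=0$.

**Definition 1** (Coarse smoothness). *We say $X$ is $(B,\eta)$-smooth if $\Delta_y(v)\le B\|v\|^2+\eta H(y)$ for all $y,v\in\mathbb R^n$.*

Such a bound forces pairs that nearly attain $H(y)$ to make similar predictions.

**Lemma 1.** *Suppose that $\Delta_y(v)\le B\|v\|^2+s$ for a given $y$ and all $v$. Then any two feasible pairs satisfy*

$$\|X(w-w')\|^2\le B\big(e_{w,\theta}(y)+e_{w',\theta'}(y)+s\big).$$

The proof is in Appendix A.1. The lemma yields a rate with two phases.

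**Theorem 1.** *Let $X$ be $(B,\eta)$-smooth with $0<\eta\le\frac12$, and let $\kappa=1+LB/\lambda$. For all $t\ge1$,*

$$\epsilon_t\le\max\Big\{e^{-t/(16\kappa)},\ \frac{128\kappa\eta}{t}\Big\}\,\epsilon_0 .$$

*Moreover, the $k$-sparse atoms themselves satisfy $F(u^{(t+1)})-F(\bar w)\le4\kappa^2\epsilon_t+8\kappa\eta\epsilon_0$.*

The proof is in Appendix A.2. Our main result is that random designs have a small $\eta$. Let $X=A+W$, where $W$ has independent $\mathcal N(0,1)$ entries and $A$ is any fixed matrix with columns of norm at most $R$. Other noise levels follow by rescaling. Put

$$\Gamma=(1+R)\sqrt\Lambda,\qquad m=n\log(k\Gamma/n).$$

For a sufficiently small absolute constant $c_0$, assume

$$n\le k\le c_0p,\qquad m\le c_0k. \tag{3}$$

**Theorem 2.** *Assume (3). Let $\chi=1$ if $R=0$, and $\chi=\Gamma$ otherwise. With probability at least $1-e^{-n}$, every unit vector $y$ satisfies $k\Lambda/2\le H(y)\le Ck\Gamma^2$, and $X$ is $(B,\eta)$-smooth with*

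$$B=C\chi k\Gamma^2,\qquad \eta=C\chi\,\frac{m^2}{k^2\Lambda}.$$

The proof is in Appendix A.3.

**Remark 1.** Since $\sqrt H$ is a seminorm, every design satisfies

$$\Delta_y(v)\le4\sqrt{H(y)H(v)}+2H(v). \tag{4}$$

Thus every design is $(10\max_{\|y\|=1}H(y),\frac12)$-smooth, and Theorem 1 recovers the classical $O(\kappa/t)$ rate. For Gaussian designs, Theorem 2 keeps $B$ of this same order and lowers $\eta$ to $C\eta_*\log^2(k\sqrt\Lambda/n)$. Relative error $O(\eta)$ is then guaranteed after $O(\kappa\log(1/\eta))$ iterations, in place of $O(\kappa/\eta)$.

**Remark 2.** Some assumption on $X$ is necessary. Let $X$ consist of $k$ copies of $I_n$, and take $\ell(v)=\|\mathbf 1-v\|^2$ and $\lambda=k$. Then $H(y)=k\|y\|_\infty^2$, and (1) reduces to minimizing $\|\mathbf 1-v\|^2+\|v\|_1^2$ over $v=Xw$. Ties can be broken so that each atom affects one coordinate of $v$. The error after $t\le n$ iterations is then at least $\frac1{t+1}-\frac1{n+1}$, however large $k$ is, while $\epsilon_0<1$.

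**Remark 3.** The event in Theorem 2 concerns $X$ alone, so the loss may depend on $X$. This covers least squares and logistic regression with any labels, and any normalization of the rows. The proof of Theorem 1 uses only the progress of a line search, so it also applies without full correction.

## 4 Lower Bounds

In this section $X$ is standard Gaussian ($R=0$), $\ell(v)=\|b-v\|^2$ and $\lambda=k\Lambda$. This value of $\lambda$ balances the loss and the penalty, and makes $\kappa$ an absolute constant.

### 4.1 k-Support-Norm Approximation by Few Atoms

**Theorem 3.** *Assume (3). With probability at least $1-3/p$, for every integer $1\le T\le cn/\log^2p$ there is a response $b\neq0$ with the following property. Every convex combination $(w,\theta)$ of $T$ pairs $(u_j,\|u_j\|^2)$ with $k$-sparse $u_j$ satisfies*

$$G(w,\theta)-F(\bar w)\ge\frac{c\,\eta_*}{T^2\log^2p}\,\epsilon_0 .$$

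The proof is in Appendix A.4. The bound holds however the atoms and weights are chosen, and it applies to $\epsilon_t$ with $T=t+1$. Suppose $n\ge C\log^3p$, and take $T$ of order $\log p$. Then any guarantee $\epsilon_t\le(e^{-ct}+\eta')\epsilon_0$ that is valid for all responses must have $\eta'\ge c\eta_*/\log^4p$.

### 4.2 k-Support-Norm Relaxation Gap

The response in Theorem 3 depends on $X$. For a single atom the same level appears for every fixed response, and the logarithms disappear.

**Theorem 4.** *Assume (3) and $n\ge\log p$, and fix $b\ne0$. With probability at least $1-Ce^{-cn}$,*

$$c\,\eta_*\epsilon_0\ \le\ \min_{\|w\|_0\le k}F(w)-F(\bar w)\ \le\ C\eta_*\epsilon_0 .$$

The proof is in Appendix A.5. Combined with Theorems 1 and 2, it shows that after $O(\log(1/\eta_*))$ iterations the current atom has excess value within a squared logarithm of that of the best $k$-sparse vector.

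## 5 Conclusion

We showed that on random designs with $k$ above the sample size, k-FCFW converges linearly at a dimension-free rate until it reaches the relaxation gap, up to logarithms. We also determined the order of that gap.

Several points remain open. In the second phase our bounds decay as $1/t$ and $1/t^2$, and we do not know the true exponent for k-FCFW. For $T>1$, Theorem 3 bounds $G(w,\theta)$, which may exceed $F(w)$. The analysis also does not cover the additional ridge term in the logistic model of [Liu *et al.*, 2016], or the structured design of their matrix pursuit problem.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* By (2), $H(y+v)-H(y)\ge2\langle v,Xw\rangle-e_{w,\theta}(y)$. Likewise $H(y-v)-H(y)\ge-2\langle v,Xw'\rangle-e_{w',\theta'}(y)$. Add these inequalities and take $v=X(w-w')/B$. □

### A.2 Proof of Theorem 1

*Proof.* Let $y=-\nabla\ell(Xw)/(2\lambda)$. Any two feasible pairs satisfy

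$$G(w',\theta')-G(w,\theta)=\lambda\big[e_{w',\theta'}(y)-e_{w,\theta}(y)\big]+D,\qquad 0\le D\le\tfrac L2\|X(w'-w)\|^2, \tag{5}$$

where $D$ is the Bregman divergence of $\ell$. Let $\bar\theta$ and $\bar y$ correspond to $\bar w$, and write $\bar e=e_{\bar w,\bar\theta}$. Then $\bar e(\bar y)=0$, since otherwise a short step towards $u(\bar y)$ would decrease $G$. By (2), $H(\bar y)=\bar\theta$, and so

$$G(w,\theta)-F(\bar w)\ge\lambda e_{w,\theta}(\bar y)\ge\lambda\big(\sqrt{\bar\theta}-\sqrt\theta\big)^2 .$$

Applied to $(0,0)$, this gives $\lambda\bar\theta\le\epsilon_0$. Since $\epsilon_t\le\epsilon_0$, it then gives $\lambda\theta^{(t)}\le4\epsilon_0$.

Now take $(w,\theta)=(w^{(t)},\theta^{(t)})$, $u=u^{(t+1)}$ and $g=\lambda e_{w,\theta}(y)$. By (5), $g\ge\epsilon_t$. By (2), $\lambda H(y)\le2g+8\epsilon_0$. Lemma 1 with $s=\eta H(y)$ therefore yields

$$\lambda\|X(u-w)\|^2\le B(2g+8\eta\epsilon_0).$$

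Let $E(\gamma)$ be the error after a step of size $\gamma\in[0,1]$ towards $(u,\|u\|^2)$. By (5),

$$0\le\epsilon_{t+1}\le E(\gamma)\le\epsilon_t-\gamma g+\gamma^2\kappa(g+4\eta\epsilon_0). \tag{6}$$

For the first claim we may assume $\epsilon_0>0$. Put $a_t=\epsilon_t/\epsilon_0$ and choose $\gamma=\frac1{2\kappa}\min\{1,a_t/(8\eta)\}$. Then (6) gives $a_{t+1}\le(1-\gamma/4)a_t$. So each iteration either multiplies $a_t$ by at most $1-1/(8\kappa)$, or increases $1/a_t$ by at least $1/(64\kappa\eta)$. One of these occurs in at least half of the first $t$ iterations, which proves the claim.

Taking $\gamma=1/(2\kappa)$ in (6) gives $g\le4\kappa\epsilon_t+4\eta\epsilon_0$. Taking $\gamma=1$ gives $F(u)-F(\bar w)\le\kappa(g+4\eta\epsilon_0)$. The second claim follows. □

### A.3 Proof of Theorem 2

Let $Z\sim\mathcal N(0,1)$ have density $\varphi$. We use two standard tail estimates:

$$\varphi(x)\le(1+x_+)\,\mathbb P(Z>x),\qquad \mathbb P(Z^2>a+s)\le e^{-s/2}\,\mathbb P(Z^2>a)\quad(a,s\ge0). \tag{7}$$

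We also use the following bounds from [Davidson and Szarek, 2001]. A standard Gaussian $n\times j$ matrix has norm above $\sqrt n+\sqrt j+s$ with probability at most $e^{-s^2/2}$. For $j\le n$, its least singular value is below $\sqrt n-\sqrt j-s$ with at most the same probability. A union bound over the $\binom pk\le e^{2k\Lambda}$ supports shows that the event

$$\mathcal E:\qquad H(y)\le C_1k\Gamma^2\|y\|^2\ \text{ for all }y \tag{8}$$

has probability at least $1-e^{-k}$.

**Features near the threshold.** Fix a unit vector $y$. Let $z=X^\top y$, let $\tau_y$ be the $k$-th largest of the $|z_i|$, and put $N(s)=\sum_i\mathbb P(|z_i|>s)$. If $N(s)=x\ge4k$, Chernoff's inequality shows that fewer than $k$ of the $|z_i|$ exceed $s$ with probability at most $e^{-x/4}$. Hence

$$\mathbb P\big(N(\tau_y)>x\big)\le e^{-x/4}\qquad(x\ge4k). \tag{9}$$

Since $N(s)\ge p\,\mathbb P(|Z|>s)$ and $p/k$ is large, $N(\tau)\le4k$ implies $\tau^2\ge\Lambda$.

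We have $-N'(s)=\sum_{i,\pm}\varphi(s\pm\mathbb Ez_i)$. Bound the terms with argument at most $\sqrt{2\Lambda}$ by (7), and the others by $k/p$. This gives $-N'\le C\sqrt\Lambda\,(N+k)$. Integrating, whenever $N(\tau)\le4k$ and $s\geq0$,

$$\sum_i\mathbb P\big(\big||z_i|-\tau\big|\le s\big)\le Ck\sqrt\Lambda\,s\,e^{C\sqrt\Lambda s}. \tag{10}$$

**Smoothness at one point.** Let $B_0=C_2\chi k\Gamma^2$ with $C_2$ large. Call a unit vector $y$ *$\delta$-regular* if $\Delta_y(v)\le B_0(\|v\|^2+\delta^2)$ for all $v$.

**Lemma 2.** *For a fixed unit vector $y$ and $0<\delta\le1/\Gamma$,*

$$\mathbb P(\mathcal E\text{ holds and }y\text{ is not }\delta\text{-regular})\le C5^n\delta^{-3}e^{-k\Gamma\delta}.$$

*Proof.* We work on $\mathcal E$. By (9), we may also assume $N(\tau_y)\le4k$ at a cost of $e^{-k}\le e^{-k\Gamma\delta}$.

The function $\Delta_y$ is convex. For $v'\perp y$ it therefore satisfies

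$$\Delta_y(\alpha y+v')\le4\alpha^2H(y)+\tfrac12\Delta_y(2v').$$

Let $\mathcal V$ be a $\frac12$-net of the unit sphere of $y^\perp$ with $|\mathcal V|\le5^n$. Its convex hull contains the ball of radius $\frac12$ in $y^\perp$. It thus suffices to show that

$$\Delta_y(v)\le C\chi k\Gamma^2\rho^2\qquad\text{for all }\rho\in\{\delta,2\delta,4\delta,\dots\}\text{ and }v\in\rho\mathcal V. \tag{11}$$

*Case $\rho\le1/\Gamma$.* Let $\phi_a(s)=(s^2-a)_+$. For every $y'$,

$$H(y')=\min_{a\ge0}\Big[ka+\sum_i\phi_a(x_i^\top y')\Big],$$

and the minimum for $y'=y$ is attained at $\tau_y^2\le C_1\Gamma^2$. Round $\tau_y^2$ up to a multiple $a$ of $\Gamma^2\delta^2$. There are at most $C\delta^{-2}$ possible values of $a$, and we need only consider those with $N(\sqrt a)\le4k$. With $h=X^\top v$,

$$\Delta_y(v)\le2k\Gamma^2\delta^2+\sum_i\big[\phi_a(z_i+h_i)+\phi_a(z_i-h_i)-2\phi_a(z_i)\big].$$

A summand with $|z_i|<\sqrt a-|h_i|$ vanishes. A summand with $|z_i|>\sqrt a+|h_i|$ equals $2h_i^2$. There are at most $k$ of the latter, so they total at most $2H(v)\le2C_1k\Gamma^2\rho^2$. Each remaining summand is at most $8|h_i|(\sqrt a+|h_i|)$.

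Put $\omega=(1+R)\rho\le1/\sqrt\Lambda$. Because $v\perp y$, we have $|h_i|\le\omega\xi_i$, where the $\xi_i$ are independent copies of $\xi=\max\{1,|Z|\}$ that are also independent of $z$. The remaining summands therefore total at most $C\Gamma\omega V$, where

$$V=\sum_i\xi_i^2\,\mathbf 1\big\{\big||z_i|-\sqrt a\big|\le\omega\xi_i\big\}.$$

For each fixed $a$, independence and (10) give

$$\log\mathbb Ee^{V/4}\le Ck\sqrt\Lambda\,\omega\,\mathbb E\big[\xi e^{\xi^2/4+C\xi}\big]\le Ck\Gamma\rho .$$

So $V\le Ck\Gamma\rho$ except with probability $e^{-k\Gamma\rho}$. This gives (11), because $1+R\le\chi$.

*Case $\rho>1/\Gamma$.* If $R>0$ or $\rho\ge1$, then (11) follows from (4) and (8). Otherwise define $a_0$ by $\mathbb P(Z^2>a_0)=k/p$. By (7),

$$\mathbb E\,e^{(Z^2-a_0)_+/4}\le1+k/p .$$

Hence a fixed unit vector $y'$ has $H(y')\le ka_0+8k$ except with probability $e^{-k}$. Also by (7), $N(\tau_y)\le4k$ gives $H(y)\ge k\tau_y^2\ge ka_0-3k$. Taking $y'=(y\pm v)/\sqrt{1+\rho^2}$, we obtain

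$$\Delta_y(v)\le22k+2C_1k\Gamma^2\rho^2\le Ck\Gamma^2\rho^2 .$$

A union bound over $\mathcal V$, the values of $a$, and the at most $2/\delta$ radii below 1 completes the proof. □

**From one point to all points.** Let $y_0$ be $\delta$-regular and put $e=e_{u(y_0)}$. This function is nonnegative, vanishes at $y_0$, and differs from $H$ by an affine function. Hence $e(y_0+v)\le\Delta_{y_0}(v)$. For $\|y-y_0\|\le\delta$, it follows that

$$\Delta_y(v)\le e(y+v)+e(y-v)\le2B_0\|v\|^2+4B_0\delta^2. \tag{12}$$

Take $\delta=C_3m/(k\Gamma)$ and a $\delta$-net of the unit sphere of size at most $(3/\delta)^n\le e^{Cm}$. Choose $C_3$ large, and then $c_0$ small. By Lemma 2 and (9), with probability at least $1-e^{-n}$ the event $\mathcal E$ holds, and every net point $y_0$ is $\delta$-regular with $H(y_0)\ge k\Lambda$.

Over a distance $\delta$, the seminorm $\sqrt H$ changes by at most $\sqrt{C_1k}\,\Gamma\delta\le\sqrt k/4$. Thus $H\ge k\Lambda/2$ on the whole sphere. By (12) and homogeneity, $X$ is $(2B_0,\,8B_0\delta^2/(k\Lambda))$-smooth. This proves Theorem 2. □

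### A.4 Proof of Theorem 3

For least squares, $D=\|X(w'-w)\|^2$ in (5). A feasible pair $(\bar w,\bar\theta)$ with $b=X\bar w+\lambda\bar y$ is therefore optimal exactly when $\bar e(\bar y)=0$. In that case

$$G(w,\theta)-F(\bar w)=\|X(w-\bar w)\|^2+\lambda e_{w,\theta}(\bar y). \tag{13}$$

We place the optimum in a face that few atoms cannot cover, adapting the sparsity argument for the simplex in [Jaggi, 2013].

*Proof.* We may assume $n\ge C\log^2p$, since otherwise there is no admissible $T$. Let $q=\lfloor c_1n/\log p\rfloor$ with $c_1$ small, and put $I=\{1,\dots,q\}$ and $r=\lfloor q/(4T)\rfloor$. The bound on $T$ makes $r$ at least any prescribed constant multiple of $\log p$.

With probability at least $1-2/p$, the event $\mathcal E$ holds and every submatrix of $2q$ columns has singular values in $[\sqrt n/2,2\sqrt n]$. Splitting a vector into blocks of $q$ entries in decreasing order of magnitude then gives

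$$\|Xd\|\le2\sqrt n\big(\|d\|+\|d\|_1/\sqrt q\big)\qquad\text{for all }d. \tag{14}$$

**Step 1: constructing the face.** Let $y^1$ be the unit vector along $X_I(X_I^\top X_I)^{-1}\mathbf 1$. Let $y^2$ be a unit vector orthogonal to the columns of $X_I$, chosen as a function of $X_I$. On the quarter circle from $y^1$ to $y^2$, the numbers $x_i^\top y$, $i\in I$, have a common value $s(y)\ge0$. Let $s'(y)$ be the $(k-r)$-th largest of $|x_i^\top y|$, $i\notin I$.

We have $s(y^1)^2\ge n/(4q)>H(y^1)/k$, which forces $s'(y^1)<s(y^1)$. At the other end, $s'(y^2)\ge0=s(y^2)$. By continuity, $s(\bar y)=s'(\bar y)=:\tau$ at some point $\bar y$ of the arc.

Put $z=X^\top\bar y$, and let $S_0$ index the $k-r$ largest $|z_i|$ outside $I$. With $\circ$ denoting the entrywise product, define

$$\bar\nu=\mathbf 1_{S_0}+\tfrac rq\mathbf 1_I,\qquad \bar w=\bar\nu\circ z,\qquad b=X\bar w+\lambda\bar y.$$

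The vector $\bar w$ is an average of top-$k$ truncations of $z$, so $(\bar w,H(\bar y))$ is optimal. By (8) and (13), $\epsilon_0\le C\lambda^2$.

**Step 2: margins of the other features.** The columns outside $I$ are independent of the plane spanned by $y^1$ and $y^2$. Unions of two strips in a plane have bounded VC dimension. We apply the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron *et al.*, 2005, Theorem 5.1]. With probability at least $1-1/p$, for all unit $y$ in this plane and all intervals $K$,

$$\tfrac12M_K-C\log p\le\#\{i\notin I:(x_i^\top y)^2\in K\}\le2M_K+C\log p,$$

where $M_K=(p-q)\,\mathbb P(Z^2\in K)$.

Taking $K=(\tau^2,\infty)$ gives $p\,\mathbb P(|Z|>\tau)\le4k$. Together with (8), this yields $\Lambda\le\tau^2\le C\Lambda$. Define the margins $\mu_i=|z_i^2-\tau^2|$. By (10), for $\zeta\le1$ at most $Ck\zeta+C\log p$ indices outside $I$ have $\mu_i\le\zeta$. Thus

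$$\text{the }j\text{-th smallest margin outside }I\text{ is at least }cj/k\qquad(C\log p\le j\le k). \tag{15}$$

**Step 3: a good combination uses $I$ almost uniformly.** Consider atoms $u_j$ with weights $\alpha_j$ and supports contained in sets $S_j$ of size $k$. Let $E$ be the error of their combination. By (13),

$$E=\|X(w-\bar w)\|^2+\lambda\sum_j\alpha_j\big(\|u_j-z_{S_j}\|^2+\mathrm{def}(S_j)\big), \tag{16}$$

where

$$\mathrm{def}(S)=H(\bar y)-\|z_S\|^2=\sum_{i\in(S\setminus I)\triangle S_0}\mu_i .$$

We will show that $E\ge c\Lambda r^2$, so we may assume $E\le\Lambda q^2$. Put $\nu=\sum_j\alpha_j\mathbf 1_{S_j}$ and $d=(\nu-\bar\nu)\circ z$. From (8) and (16),

$$\|Xd\|\le C\sqrt E,\qquad \sum_{i\notin I}|\nu_i-\bar\nu_i|\,\mu_i\le E/\lambda .$$

Let $J$ consist of $I$ and the $q$ indices outside $I$ of smallest margin. For $i\notin J$, (15) gives $z_i^2+\tau^2\le C\lambda\mu_i/q$. Hence

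$$\|d_{J^c}\|^2+\tau\|d_{J^c}\|_1\le CE/q.$$

By (14) and $E\le\tau^2q^2$, we get $\|Xd_{J^c}\|\le C\sqrt{nE/q}$. The lower singular value bound for $X_J$ now gives $\|d_J\|\le C\sqrt{E/q}$. Since $z_i=\tau$ on $I$,

$$\sum_{i\in I}|\nu_i-\bar\nu_i|\le C\sqrt{E/\Lambda}. \tag{17}$$

**Step 4: few atoms cannot cover $I$ cheaply.** Let $q_j=|S_j\cap I|$, and call $j$ *heavy* if $q_j>2r$. A heavy support omits at least $q_j-r\ge q_j/2$ members of $S_0$. By (15), $\mathrm{def}(S_j)\ge cq_j^2/k\ge crq_j/k$. Thus (16) gives

$$\sum_{j\text{ heavy}}\alpha_jq_j\le\frac{CE}{\Lambda r}.$$

The other supports together cover at most $2rT\le q/2$ indices of $I$. On the rest of $I$, the vector $\bar\nu$ has mass at least $r/2$, while $\nu$ has mass at most $CE/(\Lambda r)$. By (17),

$$\frac r2\le\frac{CE}{\Lambda r}+C\sqrt{E/\Lambda}.$$

Therefore $E\ge c\Lambda r^2$. Dividing by $\epsilon_0\le Ck^2\Lambda^2$ proves the theorem. □

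### A.5 Proof of Theorem 4

*Proof.* By rotation invariance and homogeneity, we may take the direction of $b$ uniform and independent of $X$. We work on the event of Theorem 2 and on $\mathcal E$. Rescale $b$ so that $\|\bar y\|=1$. Then $\|b\|\ge\langle b,\bar y\rangle\ge\lambda$, and (13) gives $c\lambda^2\le\epsilon_0\le C\lambda^2$. Also $B_0\le C\lambda$.

Put $\delta_0=C_4n/(k\Gamma)=C_4\sqrt{\eta_*}$, with $C_4$ large.

**Step 1: the optimum lies near a regular point.** Suppose that $y_0$ is $\delta$-regular and $\|\bar y-y_0\|\le\delta$. Let $u_0=u(y_0)$ and $d=\|X(\bar w-u_0)\|$. The affine function $\bar e-e_{u_0}$ is nonpositive at $\bar y$ and has gradient of norm $2d$. Hence $\bar e(y_0)\le2\delta d$. Lemma 1 gives $d^2\le B_0(2\delta d+B_0\delta^2)$, so $d\le3B_0\delta$.

Thus $b$ is within $C\lambda\delta$ of $\lambda y_0+Xu_0$. Its direction lies in a spherical cap of measure at most $(C\delta)^{n-1}$, and this cap depends only on $X$ and $y_0$.

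Take a $\delta_0$-net of the sphere of size at most $C^n\delta_0^{1-n}$. Let $\delta_j=2^j\delta_0$, up to the last value $\delta_{j_*}\le1/\Gamma$. By Lemma 2 and (3), all net points are $\delta_{j_*}$-regular except with probability $e^{-n}$.

Suppose that the net point nearest $\bar y$ is not $\delta_0$-regular. Then for some $j$ it is $\delta_{j+1}$-regular but not $\delta_j$-regular. We sum the bound of Lemma 2, multiplied by the measure of the cap, over the net and over $j$. The probability of this case is at most

$$\sum_{j\ge0}C^n2^{jn}\delta_0^{-3}\exp(-2^jC_4n)\le e^{-n},$$

where we used $\delta_0^{-1}\le p\le e^n$. Outside these events, (12) gives

$$\Delta_{\bar y}(v)\le2B_0\|v\|^2+4B_0\delta_0^2\qquad\text{for all }v. \tag{18}$$

For $u=u(\bar y)$, Lemma 1 and (13) now yield $F(u)-F(\bar w)\le8B_0^2\delta_0^2$. This is the upper bound.

**Step 2: every support has a large defect.** For $|S|=k$, put $M_S=\lambda I+X_SX_S^\top$ and $y_S=M_S^{-1}b$. The best vector supported on $S$ is $w_S=(X^\top y_S)_S$, and $b=Xw_S+\lambda y_S$. We claim that, for a small $c_2$ and with probability at least $1-Ce^{-cn}$,

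$$e_{w_S}(y_S)=H(y_S)-\|X_S^\top y_S\|^2\ \ge\ D_0\|y_S\|^2\quad\text{for all }S,\qquad D_0=c_2n^2/k. \tag{19}$$

For a unit vector $y$ and $z=X^\top y$, call $S$ *bad at $y$* if

$$H(y)-\|z_S\|^2\le D_0\qquad\text{and}\qquad\|z_S\|^2\ge\lambda/4.$$

Since $H\ge\lambda/2$ on the sphere, a set violating (19) is bad at $y_S/\|y_S\|$.

We bound the unconditional expected number of such sets. Given $X$, the direction of $y_S$ has density $\det M_S/\|M_Sy\|^n$ with respect to the uniform measure. By rotation invariance we may evaluate the expectation at the first coordinate vector $y$, so that $z$ is the first row of $X$.

Now $\|M_Sy\|\ge(M_S)_{11}=\lambda+\|z_S\|^2$. By Hadamard's inequality, $\det M_S$ is at most the product of the diagonal entries. The other diagonal entries are independent of each other and of $z$, and have mean $\lambda+k$. The expected number is therefore at most

$$\mathbb E\sum_{S\text{ bad}}\Big(\frac{\lambda+k}{\lambda+\|z_S\|^2}\Big)^{n-1}\le0.9^{\,n-1}\,\mathbb E\,\#\{S\text{ bad}\}, \tag{20}$$

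where $z\sim\mathcal N(0,I_p)$ and we used $\Lambda\ge8$.

Let $S^*$ index the $k$ largest $|z_i|$, let $\tau$ be the smallest of these, and put $\mu_i=|z_i^2-\tau^2|$. Then $H(y)-\|z_S\|^2=\sum_{i\in S\triangle S^*}\mu_i$. For every $\beta\ge1$, it follows that

$$\#\{S\text{ bad}\}\le e^{\beta D_0}\prod_i(1+e^{-\beta\mu_i}).$$

Let $\psi=N(\tau)/p$. By (9), the event $\psi>\frac12$ contributes at most $\binom pke^{-p/8}\le1$ to the expected count.

Now fix $\tau$ with $\psi\le\frac12$. The density $f$ of $Z^2$ satisfies $f(\tau^2)\le C\psi$ by (7), and

$$f(x)\le f(\tau^2)\,\tau x^{-1/2}e^{|x-\tau^2|/2}.$$

Integrating separately over $x<\tau^2/2$ and $x\ge\tau^2/2$ gives $\mathbb E_Z\,e^{-\beta|Z^2-\tau^2|}\le C\psi/\beta$.

Given $\tau$, the other magnitudes consist of $k-1$ independent draws conditioned to exceed $\tau$, and $p-k$ conditioned to lie below it. Hence

$$\mathbb E\Big[\prod_i(1+e^{-\beta\mu_i})\,\Big|\,\tau\Big]\le2\exp\big(C(k+N(\tau))/\beta\big).$$

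For $\beta$ above an absolute constant, (9) then gives

$$\mathbb E\,\#\{S\text{ bad}\}\le1+4\exp(\beta D_0+Ck/\beta).$$

Choose $\beta=C_5k/n$ with $C_5$ large, and then $c_2$ small. The right side of (20) is at most $Ce^{-cn}$, which proves (19).

**Step 3: from defect to error.** Suppose that $E:=F(w_S)-F(\bar w)\le\varepsilon^2\lambda^2\delta_0^2$ for some $S$ and some $0<\varepsilon\le1$. Put $v=y_S-\bar y=X(\bar w-w_S)/\lambda$. By (13), $\|v\|\le\varepsilon\delta_0$, so $\|y_S\|\ge\frac12$.

The affine function $e_{w_S}-\bar e$ has gradient $2\lambda v$. Using (13) again,

$$e_{w_S}(y_S)=\bar e(\bar y+v)+e_{w_S}(\bar y)+2\lambda\|v\|^2\le\bar e(\bar y+v)+2E/\lambda .$$

The function $\bar e$ is convex and nonnegative, and vanishes at $\bar y$. So (18) gives

$$\bar e(\bar y+v)\le\varepsilon\,\Delta_{\bar y}(v/\varepsilon)\le6\varepsilon B_0\delta_0^2 .$$

Thus $e_{w_S}(y_S)\le C\varepsilon n^2/k$, which contradicts (19) when $\varepsilon$ is a small absolute constant. Hence every support has $E\ge c\lambda^2\delta_0^2\ge c\eta_*\epsilon_0$. □
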